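# Convergence of the Normal Metric Gradient Flow for Semidefinite Programming without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orsi, Mahony and Moore introduced a gradient flow for semidefinite programs with compact sublevel sets. They showed that its solutions approach a connected set of equilibria, and conjectured that non-optimal equilibria attract only boundary points. We prove this conjecture: every solution starting at a positive definite feasible matrix converges to a single optimal point. Nondegeneracy, uniqueness and strict complementarity are not assumed. If the cost is not constant, $t$ times the optimality gap tends to a rational number between $1/2$ and $n/2$. The distance to the limit is bounded by a negative power of the $(n-1)$-fold iterated logarithm of $t$, and examples of size $3k+1$ show that $k$ logarithms can be needed. Convergence to a point also holds at lower rank, for solutions that spend zero time at singular points. It holds for $C^2$ semi-algebraic costs with compact sublevel sets too, and positive definite solutions then converge to Karush–Kuhn–Tucker points.

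**Key Words.** Dynamical systems, Semidefinite programming, Gradient flow, Semi-algebraic geometry.

**AMS Classification.** 90C22, 37N40, 14P10.

## 1. Introduction

A Riemannian metric that blows up at the boundary of a feasible set turns a constrained problem into a flow that remains feasible. It also creates boundary equilibria that are not optimal. One must then decide whether solutions converge, and whether they can be trapped by these equilibria.

Orsi et al. (1999) studied the flow given by the normal metric on the positive semidefinite matrices. Their Theorem 4.3 states that, if the cost has compact sublevel sets, each solution approaches a connected component of the equilibria. It gives neither a limit point, nor optimality, nor a rate. In their Section 5 they assert that almost all initial points are attracted to the minima. They also state, as an unproved belief, that non-minimal critical points attract only points on the boundary of the cone. We know of no later work that settles this question.

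More is known for flows defined by the Hessian of a barrier. For linear costs their solutions are central paths, and the convergence theory rests on this fact (Adler and Monteiro, 1991; Goldfarb and Scheinberg, 1998; Halická et al., 2002; López and Ramírez, 2010). The same is true of the second Physarum dynamics of Gao et al. (2021). For non-convex costs, Ding and Toh (2025) obtain subsequential convergence of Hessian flows to stationary points under complementarity or isolation hypotheses. Chen et al. (2026) prove convergence of mirror flows for a class of kernels with closed domain, which excludes logarithmic barriers. The normal metric flow has no known description by central paths, and its metric places the boundary at infinite distance.

In this paper we keep the compactness hypothesis of Orsi et al. and prove the following.

- Every solution of constant rank that spends zero time at singular points has finite Euclidean length, and so has a limit (Theorem 4.5).
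- From every positive definite feasible point the solution exists for all time and its limit is optimal (Theorem 5.1).
- For such solutions and a non-constant linear cost, the eigenvalues behave as $t^{-a_i+o(1)}$ with rational $a_i\in[0,1]$, and the optimality gap is asymptotic to $\sum a_i^2/(2t)$ (Theorem 5.2).
- The matrix converges at an iterated logarithmic rate or faster, and the number of logarithms in such a bound must grow linearly with $n$ (Theorems 4.5 and 6.1).

The first two statements are proved for $C^2$ semi-algebraic costs. If the cost is not convex, "optimal" is replaced by "a Karush–Kuhn–Tucker (KKT) point".

The proof repeatedly divides the cost by a monomial in the eigenvalues, exposing a slower gradient flow each time. The use of rational exponents and normalized costs is adapted from the proof of the gradient conjecture by Kurdyka et al. (2000); see Do et al. (2026) for recent work on trajectories going to infinity. The normalized costs also resemble the potential function of Karmarkar (1984). Iterated logarithms arise in a similar way for gradient descent on exponential losses (Soudry et al., 2018). Our geometric lemma is in the spirit of logarithmic limit sets (Alessandrini, 2013).

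Section 2 defines the flow and Section 3 constructs the tangent vectors needed to analyze it. Convergence is proved in Section 4, and optimality and the asymptotics of the cost in Section 5. Section 6 contains the examples, and Section 7 concludes.

## 2. Problem Formulation

Let $S(r,n)$ be the manifold of positive semidefinite $n\times n$ matrices of rank $r\ge1$. Given $A_1,\dots,A_m\in\mathbb R^{n\times n}$ and $c_1,\dots,c_m\in\mathbb R$, put

$$\mathcal M=\{X=X^T\ge0\mid \operatorname{tr}(A_iX)=c_i,\ i=1,\dots,m\},\qquad \mathcal M_r=\mathcal M\cap S(r,n).$$

**Problem 2.1.** Minimize $\Phi(X)$ subject to $X\in\mathcal M$.

The following is assumed throughout.

**Assumption 2.2.**

(i) The matrices $A_1,\dots,A_m$ are symmetric and linearly independent.

(ii) $\Phi$ is a $C^2$ semi-algebraic function on the symmetric matrices.

(iii) The sets $\{X\in\mathcal M\mid\Phi(X)\le c\}$ are compact.

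Semidefinite programming is the case $\Phi(X)=\operatorname{tr}(A_0X)$ with $A_0$ symmetric. Write $\Phi'(X)$ for the Euclidean gradient, which in that case is $A_0$.

A point $X$ is *non-singular* if $A_1X,\dots,A_mX$ are linearly independent. The non-singular points of $\mathcal M_r$ form a semi-algebraic submanifold $\mathcal N_r$ of $S(r,n)$, and $\mathcal N_n=\mathcal M_n$. At a non-singular point let

$$\mathcal A(X)=\Phi'(X)+\sum_{i=1}^m d_iA_i,\qquad\text{where } d \text{ minimizes }\Big\|\Big(\Phi'(X)+\sum_i d_iA_i\Big)X\Big\|_F. \tag{2.1}$$

The normal equations are $\operatorname{tr}(A_i\mathcal AX^2)=0$. For a linear cost they are equation (4.1) of Orsi et al. (1999), whose flow is

$$\dot X=-\mathcal AX^2-X^2\mathcal A. \tag{2.2}$$

**Definition 2.3.** A *trajectory of rank* $r$ is a locally absolutely continuous curve $X\colon[0,T)\to\mathcal M_r$, $T\le\infty$, which for almost every $t$ lies in $\mathcal N_r$ and satisfies (2.2).

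This includes the classical solutions in $\mathcal N_r$. It also includes continuations that cross singular points instantaneously, as considered by Orsi et al. We neither assert nor use the existence of such continuations.

We write $\log_0t=t$ and $\log_{k+1}t=\log(\log_kt)$. The letters $c,C,\delta$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$ eventually. The Euclidean norm of a vector is $|\cdot|$.

## 3. The Geometry of the Feasible Sets

In this section we show that the growth rates of the eigenvalues along any sequence in $\mathcal N_r$ determine approximate tangent directions.

Fix $r$ and write $\mathcal N=\mathcal N_r$. For $X\in S(r,n)$ choose an orthogonal $Q$ with

$$X=Q\operatorname{diag}(\lambda_1,\dots,\lambda_n)Q^T,\qquad\lambda_1\ge\dots\ge\lambda_r>0=\lambda_{r+1}=\dots=\lambda_n.$$

Put $u(X)=(\log\lambda_1,\dots,\log\lambda_r)$. For symmetric $V$ let $V_{ij}$ be the entries of $Q^TVQ$. Then $V$ is tangent to $S(r,n)$ exactly when $V_{ij}=0$ for $i,j>r$. We use the Riemannian norm

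$$\|V\|^2=\sum_{\min(i,j)\le r}\frac{2V_{ij}^2}{\lambda_i^2+\lambda_j^2},$$

which is twice the squared norm of the normal metric of Orsi et al. Its inner product is $\langle\cdot,\cdot\rangle$, and $\nabla$ is the corresponding gradient on $\mathcal N$. Entrywise estimates give

$$\|V\|_F\le\lambda_1\|V\|,\qquad\|\Omega X+X\Omega^T\|\le2\|\Omega\|_F\quad(\Omega\in\mathbb R^{n\times n}). \tag{3.1}$$

For symmetric $B$ let $\Pi(B)=\frac12(BX^2+X^2B)$. Then

$$\langle\Pi(B),V\rangle=\operatorname{tr}(BV),\qquad\|\Pi(B)\|=\|BX\|_F. \tag{3.2}$$

The normal equations say that $\Pi(\mathcal A)$ is tangent to $\mathcal N$. Hence $\nabla\Phi=\Pi(\mathcal A)$, and (2.2) reads $\dot X=-2\nabla\Phi$.

For $b\in\mathbb R^r$ define

$$D_b=Q\operatorname{diag}(b_1\lambda_1,\dots,b_r\lambda_r,0,\dots,0)Q^T,\qquad\operatorname{dg}V=(V_{11}/\lambda_1,\dots,V_{rr}/\lambda_r).$$

These satisfy $\|D_b\|=|b|$, $\langle V,D_b\rangle=b\cdot\operatorname{dg}V$ and $|\operatorname{dg}V|\le\|V\|$.

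We use the Tarski–Seidenberg transfer principle and cell decomposition (Bochnak et al., 1998), together with the following classical theorem of Krull and Kaplansky (Kaplansky, 1942; see Aschenbrenner et al., 2017, Section 4).

*Every real closed field containing $\mathbb R$ is isomorphic over $\mathbb R$ to a subfield, containing all the monomials $\varepsilon^\gamma$, of a Hahn field $\mathbb R((\varepsilon^\Gamma))$ with $\Gamma$ a divisible ordered abelian group.*

The Hahn field consists of the series $\sum c_\gamma\varepsilon^\gamma$ with well-ordered support. It is real closed, and $\varepsilon^\gamma$ is a positive infinitesimal for $\gamma>0$.

**Lemma 3.1.** *Let $G$ be a positive $C^1$ semi-algebraic function on an open semi-algebraic subset of $\mathcal N$. Let $X_k$ be a sequence in this subset, with any choice of eigenvectors, and let $\ell_k\to\infty$. Put $Y_k=(u(X_k),\log G(X_k))$. Let $L\subset\mathbb R^{r+1}$ be the subspace orthogonal to every $p\in\mathbb Z^{r+1}$ for which*

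$$\liminf_k|p\cdot Y_k|/\ell_k=0.$$

*Then for each $(b,\beta)\in L$ there are $\delta>0$ and, for infinitely many $k$, vectors $V_k\in T_{X_k}\mathcal N$ such that*

$$\|V_k-D_b\|\le e^{-\delta\ell_k},\qquad|\langle\nabla\log G,V_k\rangle-\beta|\le e^{-\delta\ell_k}. \tag{3.3}$$

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Embed the ultrapower $K=\mathbb R^{\mathbb N}/\mathcal U$ in $H=\mathbb R((\varepsilon^\Gamma))$ as above. The given sequences define $X$, $Q$, $\lambda_i$ and $G(X)$ over $K$. Let $v(z)$ be the least exponent of $z\in H\setminus\{0\}$, and set

$$\Gamma_0=\{v(z)\mid z\in K,\ z>0,\ \lim_{\mathcal U}(\log z_k)/\ell_k=0\}.$$

The ratio of two positive elements with the same value of $v$ lies between two positive reals. So the condition on $z$ depends only on $v(z)$, and $\Gamma_0$ is a convex $\mathbb Q$-subspace of $\Gamma$.

Call $z\in H$ *negligible* if $z=0$, or if $v(z)>0$ and $v(z)\notin\Gamma_0$. The negligible elements form an ideal in the ring of bounded elements. A negligible $z\in K$ satisfies $|z_k|\le e^{-\delta\ell_k}$ for some $\delta>0$ and $\mathcal U$-almost all $k$.

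Suppose $p\in\mathbb Z^{r+1}$ and $\sum_{i\le r}p_iv(\lambda_i)+p_{r+1}v(G(X))\in\Gamma_0$. Then $\lim_{\mathcal U}p\cdot Y_k/\ell_k=0$, and hence $p\cdot(b,\beta)=0$. There is therefore a $\mathbb Q$-linear map $\chi\colon\Gamma\to\mathbb R$ with

$$\chi|_{\Gamma_0}=0,\qquad\chi(v(\lambda_i))=b_i,\qquad\chi(v(G(X)))=\beta.$$

Define a derivation of $H$, vanishing on $\mathbb R$, by

$$\partial\sum c_\gamma\varepsilon^\gamma=\sum\chi(\gamma)c_\gamma\varepsilon^\gamma.$$

If $z$ is bounded, then $\partial z$ is negligible. Factoring out the leading monomial shows that $\partial z/z-\chi(v(z))$ is negligible for every $z\ne0$.

We need the known fact that such a derivation respects semi-algebraic geometry (compare Fornasiero and Kaplan, 2021). Namely, if $w$ is an $H$-point of a real semi-algebraic $C^1$ manifold, then $\partial w$ is tangent to the manifold at $w$.

To see this, let $\xi$ be a maximal tuple of coordinates of $w$ that is algebraically independent over $\mathbb R$. By cell decomposition, $w=\varphi(\xi)$ for a real $C^1$ semi-algebraic map $\varphi$ from an open set into the manifold. Each $w_i$ is a simple root of $\pi_i(\xi,\cdot)$ for some real polynomial $\pi_i$. After shrinking the domain, $\pi_i(\cdot,\varphi_i(\cdot))$ vanishes identically. Differentiate this identity, and also apply $\partial$ to $\pi_i(\xi,w_i)=0$. Comparing the results gives $\partial w=D\varphi(\xi)\partial\xi$, as required.

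Apply this fact to the graph of $G$. Then $V=\partial X$ is tangent to $\mathcal N$, and $\langle\nabla\log G,V\rangle=\partial(G(X))/G(X)$ differs negligibly from $\beta$. Moreover $V-D_b=\Omega X+X\Omega^T$, where

$$\Omega=(\partial Q)Q^T+\tfrac12Q\operatorname{diag}\Big(\frac{\partial\lambda_1}{\lambda_1}-b_1,\dots,\frac{\partial\lambda_r}{\lambda_r}-b_r,0,\dots,0\Big)Q^T.$$

Since $Q$ is bounded, $\Omega$ is negligible. By (3.1), so is $\|V-D_b\|$.

Both errors are thus bounded by a negligible monomial, which belongs to $K$. The existence of a tangent vector obeying these bounds is a first-order statement with parameters in $K$. It transfers from $H$ to $K$ because both fields are real closed. By Łoś's theorem it holds for $\mathcal U$-almost all $k$. □

**Corollary 3.2.** *Let $f$ be $C^1$ and semi-algebraic on an open semi-algebraic subset of $\mathcal N$. There is $c>0$ such that $\|\nabla f\|\ge cf$ wherever $0<f\le c$.*

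*Proof.* Otherwise there are $X_k$ with $0<f(X_k)\to0$ and $\|\nabla\log f(X_k)\|\to0$. Take $G=f$ and $\ell_k=-\log f(X_k)$. Pass to a subsequence on which $|p\cdot Y_k|/\ell_k$ has a limit in $[0,\infty]$ for every integer vector $p$. The vectors with limit zero form a group containing no non-zero multiple of the last coordinate vector. Hence $L$ contains a vector $(b,1)$. Lemma 3.1 gives bounded $V_k$ with $\langle\nabla\log f,V_k\rangle\to1$, a contradiction. □

## 4. Gradient Flow

In this section we prove that trajectories converge, by induction on the time scales at which their eigenvalues decay.

Along a trajectory $\dot\Phi=-2\|\nabla\Phi\|^2$ almost everywhere, so the trajectory is bounded. Until Theorem 4.5, fix a trajectory of rank $r$ with $T=\infty$.

The function $u$ is locally absolutely continuous along the trajectory. Call a time *good* if $X\in\mathcal N$, equation (2.2) holds and $u$ is differentiable. Almost every time is good. At a good time we choose $Q$ so that

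$$\dot u=\operatorname{dg}\dot X.$$

This is possible by first-order perturbation theory: diagonalize the compression of $\dot X$ to each eigenspace, in decreasing order (Kato, 1995, Section II.5). Pointwise estimates involving derivatives or gradients refer to all sufficiently late good times.

A function is *admissible* if it is $C^1$ and semi-algebraic on an open semi-algebraic subset of $S(r,n)$ containing a tail of the trajectory.

**Definition 4.1.** Let $a^1,\dots,a^j\in\mathbb Q^r$ be non-zero and pairwise orthogonal. Put $\ell_i=-a^i\cdot u$, and let $P$ be the orthogonal projection onto the orthogonal complement of their span. They form a *scale of depth* $j$ if, along the trajectory,

$$\ell_i\to\infty\quad(i\le j),\qquad\ell_{i+1}=o(\ell_i)\quad(i<j),\qquad Pu=o(\ell_j).$$

The empty family is a scale of depth $0$, with $P=I$.

**Lemma 4.2.** *For a scale of depth $j$ and $1\le i\le j$, the following hold.*

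(i) *If $p\in\mathbb R^r$ and $p\cdot a^i\ne0$, then eventually $|p\cdot u|\ge c\ell_i$.*

(ii) *The function $e^{\ell_i}$ is admissible, and $\nabla\ell_i$ is the orthogonal projection of $-D_{a^i}$ onto $T_X\mathcal N$.*

(iii) *If $G>0$ is admissible and $\log G=o(\ell_i)$, then for some $\delta>0$,*

$$\|\nabla\ell_i+D_{a^i}\|\le e^{-\delta\ell_i},\qquad|\langle\nabla\ell_i,\nabla\log G\rangle|\le e^{-\delta\ell_i}(1+\|\nabla\log G\|).$$

(iv) *For some $\delta>0$, $\|\nabla\ell_i\|_F\le e^{-\delta\ell_i}$.*

*Proof.* We have $u=Pu-\sum_h\ell_ha^h/|a^h|^2$. The first index $h$ with $p\cdot a^h\ne0$ gives the dominant term of $p\cdot u$, and $h\le i$. This proves (i).

By (i), eventually $\lambda_k>\lambda_{k+1}$ whenever $a^i_k\ne a^i_{k+1}$. On the open set defined by these inequalities, $e^{\ell_i}$ is a product of rational powers of determinants of separated spectral blocks. It is smooth there, and the differential of $\ell_i$ is $V\mapsto-a^i\cdot\operatorname{dg}V$. This proves (ii).

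If (iii) is false, choose good times $t_k\to\infty$ at which one of its inequalities fails with $\delta=1/k$. Apply Lemma 3.1 with the values of $\ell_i$ at these times. By (i), $(a^i,0)\in L$, so we obtain tangent vectors $V_k$ satisfying (3.3) with $b=a^i$ and $\beta=0$. By (ii), both $\|\nabla\ell_i+D_{a^i}\|$ and $\|\nabla\ell_i+V_k\|$ are at most $\|V_k-D_{a^i}\|$. Both inequalities therefore hold with a fixed $\delta>0$ for infinitely many $k$, a contradiction.

Finally, $u$ is bounded above, so (i) gives $\lambda_k\le e^{-c\ell_i}$ whenever $a^i_k\ne0$. Thus $\|D_{a^i}\|_F\le Ce^{-c\ell_i}$. Part (iv) follows from (3.1) and (iii) with $G=1$. □

**Definition 4.3.** A *reduction of depth* $j$ consists of a scale of depth $j$, an admissible function $f$, and a $C^1$ change of time, with positive derivative, that parametrizes a tail of the trajectory by $\tau\in[\tau_0,\infty)$. We require that $f\to0$, that $\ell_j\asymp\tau$ if $j\ge1$, and that

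$$\frac{dX}{d\tau}=-\nabla f+Z,\qquad Z=\sum_{i=1}^jz_i(\tau)\nabla\ell_i,\qquad|z_i|\le e^{o(\ell_i)}.$$

Taking $\tau=2t$ and $f=\Phi-\lim_{t\to\infty}\Phi(X(t))$ gives a reduction of depth $0$.

Since $P\operatorname{dg}D_{a^i}=Pa^i=0$, Lemma 4.2 shows that every reduction satisfies

$$\|Z\|_F+|P\operatorname{dg}Z|\le e^{-\delta\tau},\qquad|\langle Z,\nabla\log G\rangle|\le e^{-\delta\tau}(1+\|\nabla\log G\|) \tag{4.1}$$

for each admissible $G>0$ with $\log G=o(\tau)$. Here $\delta$ may depend on $G$. The lemma also gives

$$Pp\ne p\quad\Longrightarrow\quad|p\cdot u|\ge c(p)\,\tau\ \text{ eventually}. \tag{4.2}$$

**Proposition 4.4.** *For a reduction of depth $j$, one of the following holds.*

(a) *$\int^\infty\|\nabla f\|\,d\tau<\infty$, and the Frobenius length of the trajectory after time $\tau$ is $O(\tau^{-\theta})$ for some $\theta>0$.*

(b) *Eventually $f>0$, and there is a non-zero $a\in\mathbb Q^r$ with $Pa=a$ such that*

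$$\frac{Pu}{\log\tau}\to-a,\qquad\tau f\to|a|^2,\qquad\liminf_{\tau\to\infty}\|\nabla\log f-D_{a/|a|^2}\|=0. \tag{4.3}$$

*Moreover, there is a reduction of depth $j+1$ with $a^{j+1}=a/|a|^2$, whose time $\tau^+$ satisfies $\tau^+\asymp\log\tau$.*

*Proof.* Primes denote derivatives in $\tau$. Put $g=\|\nabla f\|$ and $R=|Pu|$, and put $\psi=-\log f$ when $f>0$.

*Step 1: a gradient inequality.* By (4.1) with $G=1+f$, there is $\delta_0>0$ such that

$$f'=-g^2+O(e^{-\delta_0\tau}(1+g)),\qquad(Pu)'=-P\operatorname{dg}\nabla f+O(e^{-\delta_0\tau}),\qquad\|Z\|_F\le e^{-\delta_0\tau}. \tag{4.4}$$

In particular $f'\le-g^2/2+Ce^{-\delta_0\tau}$, so $g$ is square integrable. By the Cauchy–Schwarz inequality,

$$f=\int_\tau^\infty g^2+O(e^{-\delta_0\tau}). \tag{4.5}$$

We claim that, for some $\theta\in(0,\frac12]$,

$$f>0,\quad R\le\theta\psi,\quad\psi\le\theta\tau\qquad\Longrightarrow\qquad g\ge f^{1-\theta}. \tag{4.6}$$

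If not, there are good times tending to infinity along which $R/\psi\to0$, $\psi/\tau\to0$ and $g/f\le e^{o(\psi)}$. Apply Lemma 3.1 with $G=f$ and with $\psi$ in the role of $\ell_k$.

Suppose $(p,p_0)$ is an integer vector with $\liminf|p\cdot u-p_0\psi|/\psi=0$. By (4.2), $Pp=p$. Hence $p\cdot u=o(\psi)$ and $p_0=0$. Thus $(0,1)\in L$. The vectors in (3.3) then force $g/f\ge\frac12e^{\delta\psi}$ infinitely often, a contradiction.

*Step 2: the alternative.* Put $\eta=\frac12\min(\theta,\delta_0)$, and define

$$E=\int_\tau^\infty g^2+e^{-\eta\tau},\qquad\tilde\psi=-\log E.$$

Then $E$ decreases to zero and $g+e^{-\delta_0\tau}\le C\sqrt{-E'}$. We claim that

$$R\le\tfrac\theta2\tilde\psi\qquad\Longrightarrow\qquad\sqrt{-E'}\ge cE^{1-\theta}. \tag{4.7}$$

If $\int_\tau^\infty g^2\le e^{-\eta\tau}$, then $-E'\ge\eta E/2$, which suffices because $\theta\le\frac12$. Otherwise (4.5) gives $E/3\le f\le2E$. Then $\psi=\tilde\psi+O(1)\le\eta\tau+O(1)$, so (4.6) applies and gives $\sqrt{-E'}\ge g\ge cE^{1-\theta}$. This proves (4.7).

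Where $R\le\frac\theta2\tilde\psi$, we therefore have

$$\tilde\psi'\ge cE^{-\theta}\sqrt{-E'},\qquad|R'|\le C\sqrt{-E'}.$$

So, at late times, $\frac\theta2\tilde\psi-R$ is non-decreasing wherever it is positive.

Suppose it is positive at arbitrarily late times. It then remains positive from some time on, and (4.7) gives

$$g+\|X'\|_F\le C\sqrt{-E'}\le-C(E^\theta)',\qquad-E'\ge cE^2.$$

The second inequality implies $E=O(1/\tau)$. Integrating the first proves (a).

From now on assume instead that eventually $\tilde\psi\le2R/\theta$. Let $s=\int_{\tau_0}^\tau g$. Then $R\le s+C$ by (4.4), so $s\to\infty$. Also $s=O(\sqrt\tau)$, because $g$ is square integrable. Thus $E\ge e^{-C\sqrt\tau}$, and (4.5) gives $f\sim E$.

Corollary 3.2 now yields $g\ge cf\ge e^{-C\sqrt\tau}$. The error in the first equation of (4.4) is therefore $o(g^2)$, and

$$\psi'=(1+o(1))\,g^2/f\ge cg.$$

Consequently

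$$\psi\asymp R\asymp s,\qquad\psi=O(\sqrt\tau). \tag{4.8}$$

*Step 3: the limiting direction.* Put

$$y=-Pu/\psi,\qquad\rho=f/g,\qquad w=\rho^2\nabla\log f.$$

Then $|y|\asymp1$ and $\|w\|=\rho\le C$. In the time $\nu=\log\psi$, equation (4.4) and the formula for $\psi'$ give

$$\frac{dy}{d\nu}=P\operatorname{dg}w-y+o(1). \tag{4.9}$$

In particular, this derivative is bounded.

Consider any sequence of good times tending to infinity along which $y\to b$. Apply Lemma 3.1 with $G=f$ and with $\psi$ in the role of $\ell_k$. If $(p,p_0)$ is one of the integer vectors defining $L$, then $Pp=p$ by (4.2) and (4.8). It follows that $p\cdot u-p_0\psi=-\psi(p\cdot y+p_0)$, and so $p\cdot b+p_0=0$. Thus

$$(b,1)\in L. \tag{4.10}$$

Multiplying the second inequality of (3.3) by $\rho^2$ gives $b\cdot\operatorname{dg}w=\rho^2+o(1)$ along a subsequence. Every sequence of times has a subsequence on which $y$ converges, so $y\cdot\operatorname{dg}w=\rho^2+o(1)$ along the trajectory. With (4.9) and $Py=y$, this gives

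$$\frac12\frac{d|y|^2}{d\nu}=\rho^2-|y|^2+o(1). \tag{4.11}$$

Let $\mathcal C$ be the set of limits of $y$ along sequences of good times, tending to infinity, on which $\liminf(\rho-|y|)\ge0$. A diagonal argument shows that $\mathcal C$ is compact.

We show that $\mathcal C\subset\mathbb Q^r$. Take $b\in\mathcal C$, a sequence defining it, and the corresponding space $L$. The affine space $\{\tilde b\mid(\tilde b,1)\in L\}$ is defined over $\mathbb Q$, and it contains $b$ by (4.10). For each $\tilde b$ in this space, Lemma 3.1 gives, along a subsequence,

$$1-o(1)\le\|\nabla\log f\|\,\|V_k\|=\frac{|\tilde b|+o(1)}{\rho}.$$

Hence $|\tilde b|\ge\liminf\rho\ge|b|$. So $b$ is the point of least norm in a rational affine space, and is therefore rational.

We finish with a standard argument for Lyapunov functions with few critical values (compare Benaïm, 1999). If $\mathcal K$ is a compact set disjoint from $\mathcal C$, then $\rho\le|y|-c$ at late good times with $y\in\mathcal K$. By (4.11), $d|y|^2/d\nu\le-c$ at those times.

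If $|y|$ did not converge, there would be a closed interval of positive length, strictly between its lower and upper limits, that avoids the countable compact set $\{|b|\mid b\in\mathcal C\}$. But $|y|$ cannot cross such an interval upwards at late times. Hence $|y|$ converges.

Suppose that $y$ has a limit point outside $\mathcal C$, and take a closed ball about it disjoint from $\mathcal C$. Since $dy/d\nu$ is bounded, each late close approach to the centre is followed by a fixed amount of $\nu$-time in the ball. During that time $|y|^2$ drops by a fixed amount. This contradicts the convergence of $|y|$.

The limit set of $y$ is therefore contained in $\mathcal C$. Being connected and countable, it is a single point $a$. This point is rational and non-zero, and $Pa=a$.

*Step 4: the next reduction.* Put

$$a^{j+1}=a/|a|^2,\qquad\ell=\ell_{j+1}=-a^{j+1}\cdot u,\qquad\alpha=|a|^{-2}.$$

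Since $y\to a$, we have $\ell\sim\psi=o(\tau)$, and the component of $Pu$ orthogonal to $a$ is $o(\ell)$. Thus $a^1,\dots,a^{j+1}$ is a scale.

The function $F=fe^\ell$ is admissible and satisfies $\log F=o(\ell)$. Let $q=\|\nabla\log F\|$, and change time by $d\sigma=f\,d\tau$. Then

$$\frac{dX}{d\sigma}=-\nabla\log F+\nabla\ell+Z/f. \tag{4.12}$$

Apply Lemma 4.2(iii) to $\ell$ with $G=F$, and apply (4.1) with $G=F$ and with $G=e^\ell$. Since $1/f=e^{o(\tau)}$, we obtain

$$\frac{d\ell}{d\sigma}=\alpha+O(e^{-\delta\ell}(1+q)),\qquad\frac{d\log F}{d\sigma}=-q^2+O(e^{-\delta\ell}(1+q)). \tag{4.13}$$

These errors are integrable. Indeed, $q\le g/f+\sqrt\alpha$ and $g/f\ge c$, so

$$(1+q)\,d\sigma\le C(g/f)\,d\sigma=C\,ds,$$

while $\ell\ge cs$ by (4.8).

It follows that $\ell-\alpha\sigma$ converges, and in particular $\sigma\to\infty$. It also follows that $F$ has a limit $F_\infty\in[0,\infty)$. If $F_\infty=0$, Corollary 3.2 gives $q\ge c$. Then (4.13) gives $\log F\le-c\sigma$, contrary to $\log F=o(\ell)$. Hence $F_\infty>0$ and $\int^\infty q^2\,d\sigma<\infty$.

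We now have $f=Fe^{-\ell}\sim Ce^{-\alpha\sigma}$. Integrating $d\tau/d\sigma=1/f$ gives $\tau\sim1/(\alpha f)$. Thus $\tau f\to|a|^2$ and $\psi\sim\log\tau$, which proves the first two assertions of (4.3). The third follows from $\liminf q=0$, Lemma 4.2(iii) and $\nabla\log f=\nabla\log F-\nabla\ell$.

Finally, put $f^+=F-F_\infty$ and $d\tau^+=d\sigma/F$. Multiplying (4.12) by $F$ gives

$$\frac{dX}{d\tau^+}=-\nabla f^++F\,\nabla\ell_{j+1}+\sum_{i\le j}\frac{Fz_i}{f}\nabla\ell_i.$$

The function $F$ is bounded, and $1/f=e^{o(\ell_i)}$ for $i\le j$. Also $\tau^+\asymp\sigma\asymp\ell_{j+1}\sim\log\tau$. This is the required reduction. □

**Theorem 4.5.** *Under Assumption 2.2, every trajectory $X\colon[0,T)\to\mathcal M_r$ satisfies the following.*

(i) *$\int_0^T\|\dot X\|_F\,dt<\infty$, so $X(t)$ converges to a point $X^*\in\mathcal M$. If $T<\infty$, then $X^*$ has rank $r$.*

(ii) *If $T=\infty$, there is $\theta>0$, depending on the trajectory, such that*

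$$\|X(t)-X^*\|_F=O\big((\log_{r-1}t)^{-\theta}\big).$$

(iii) *If $T=\infty$ and $X^*$ is non-singular, then $\mathcal A(X^*)X^*=0$.*

*Proof.* Since $\Phi$ is bounded along the trajectory, $\int_0^T\|\nabla\Phi\|^2dt<\infty$. If $T<\infty$, it follows that $\int_0^T\|\dot X\|\,dt<\infty$. Then the Frobenius length is finite by (3.1), and $u$ converges. This proves (i) in that case.

Let $T=\infty$. Apply Proposition 4.4 repeatedly, starting at depth $0$. The time $\tau_j$ at depth $j$ satisfies $\tau_j\asymp\log_jt$. Alternative (b) is impossible at depth $r$, where $P=0$. So (a) holds at some depth $j\le r$, which proves (i).

If $j\le r-1$, then (a) also proves (ii). If $j=r$, the vectors $a^i$ span $\mathbb R^r$, and Lemma 4.2(i) gives $\lambda_1\le e^{-c\ell_r}$. Since $\ell_r\asymp\log\tau_{r-1}$, we have $X^*=0$ and $\|X\|_F=O(\tau_{r-1}^{-\theta})$ for some $\theta>0$. This proves (ii).

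Part (iii) holds because $\liminf\|\mathcal AX\|_F=0$ and $\mathcal A$ is continuous at non-singular points. □

## 5. Further Analysis

In this section we identify the limit of a solution that starts in the interior. The limit may be a singular point, where $\mathcal A$ is not defined. The last assertion of (4.3) nevertheless produces a dual certificate.

**Theorem 5.1.** *Under Assumption 2.2, let $X_0\in\mathcal M$ be positive definite. The solution of (2.2) with $X(0)=X_0$ exists, is unique and is positive definite for all $t\ge0$. It converges to a point $X^*$. Along some sequence $t_k\to\infty$, the matrices $\mathcal A(X(t_k))$ converge to a matrix $\mathcal A^*$ with*

$$\mathcal A^*\in\Phi'(X^*)+\operatorname{span}(A_1,\dots,A_m),\qquad\mathcal A^*\ge0,\qquad\mathcal A^*X^*=0. \tag{5.1}$$

*Thus $X^*$ is a KKT point. If $\Phi$ is convex on $\mathcal M$, and in particular if it is linear, then $X^*$ is a global minimum of Problem 2.1.*

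*Proof.* The vector field is $C^1$ on $\mathcal M_n$. If the maximal existence time were finite, Theorem 4.5(i) would give a limit in $\mathcal M_n$, from which the solution could be continued. The solution is therefore global, and it converges by Theorem 4.5.

Apply Proposition 4.4 at depth $0$, where $f=\Phi-\Phi(X^*)$. In case (a), $u$ converges, so $X^*>0$. Theorem 4.5(iii) then gives $\mathcal A(X^*)=0$, and (5.1) holds with $\mathcal A^*=0$.

In case (b), the eigenvalues are ordered and bounded, so $0\le a_1\le\dots\le a_n$ and $a_n>0$. Put

$$B=|a|^{-2}\,Q\operatorname{diag}(a_1/\lambda_1,\dots,a_n/\lambda_n)Q^T\ge0,\qquad N=\mathcal A/f-B.$$

Then $\Pi(B)=D_{a/|a|^2}$. By (3.2) and (4.3), there are times $t_k\to\infty$ along which

$$\|NX\|_F\to0. \tag{5.2}$$

We work along these times. Since $\operatorname{tr}B\ge c/\lambda_n$, we have $\|N\|_F=o(\operatorname{tr}B)$. Since $BX$ is bounded, we also have $\|\mathcal AX\|_F=O(f)\to0$. Feasibility of $X$ and $X_0$ gives

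$$\operatorname{tr}(\mathcal AX_0)=\operatorname{tr}(\mathcal AX)+\operatorname{tr}\big(\Phi'(X)(X_0-X)\big)=O(1).$$

On the other hand, $B\ge0$ implies

$$\operatorname{tr}(\mathcal AX_0)\ge\big(\lambda_n(X_0)-o(1)\big)f\operatorname{tr}B.$$

Hence $f\operatorname{tr}B$ is bounded and $\mathcal A=fB+o(1)$. A subsequence of $\mathcal A(X(t_k))$ therefore converges, and its limit satisfies (5.1).

If $\Phi$ is convex, every $\bar X\in\mathcal M$ satisfies

$$\Phi(\bar X)-\Phi(X^*)\ge\operatorname{tr}\big(\Phi'(X^*)(\bar X-X^*)\big)=\operatorname{tr}(\mathcal A^*\bar X)\ge0.\qquad\square$$

For linear costs, Theorem 5.1 proves the conjecture of Orsi et al. (1999, Section 5). We next determine the asymptotics in that case. An *optimal dual slack* is a matrix satisfying (5.1).

**Theorem 5.2.** *In Theorem 5.1, let $\Phi(X)=\operatorname{tr}(A_0X)$ with $A_0\notin\operatorname{span}(A_1,\dots,A_m)$, and let $\Phi^*$ be the optimal value. There are rational numbers $0\le a_1\le\dots\le a_n=1$ such that*

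$$\lambda_i(X(t))=t^{-a_i+o(1)},\qquad\lim_{t\to\infty}t\big(\Phi(X(t))-\Phi^*\big)=\frac12\sum_{i=1}^na_i^2.$$

*If some optimal solution has rank $r_P$ and some optimal dual slack has rank $r_D$, then $a_i=0$ for $i\le r_P$ and $a_i=1$ for $i>n-r_D$. Consequently*

$$\frac{r_D}{2}\le\lim_{t\to\infty}t\big(\Phi(X(t))-\Phi^*\big)\le\frac{n-r_P}{2}.$$

*If a strictly complementary pair exists, meaning $r_P+r_D=n$, then both bounds are equalities for every positive definite $X_0$.*

*Proof.* The hypothesis on $A_0$ implies $\mathcal A^*\ne0$, so we are in case (b) of the preceding proof. The asymptotic formulas are (4.3) with $\tau=2t$. Along the times $t_k$, the quantity $f/\lambda_n=t^{a_n-1+o(1)}$ is bounded. Hence $a_n\le1$.

If $\bar{\mathcal A}$ is an optimal dual slack of rank $r_D\ge1$, then

$$f=\operatorname{tr}(\bar{\mathcal A}X)\ge c\lambda_{n-r_D+1}.$$

So $a_i=1$ for $i>n-r_D$. Taking $\bar{\mathcal A}=\mathcal A^*$ shows that $a_n=1$.

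Let $\bar X$ be optimal. We work along $t_k$, writing entries in the eigenbasis of $X(t_k)$. Since $\operatorname{tr}(\mathcal A\bar X)=\operatorname{tr}(\mathcal AX)-f=O(f)$, we have

$$\operatorname{tr}(B\bar X)+\operatorname{tr}(N\bar X)=O(1).$$

By (5.2) and the symmetry of $N$, $|N_{ij}|=o\big((\lambda_i\lambda_j)^{-1/2}\big)$. Also $|\bar X_{ij}|\le(\bar X_{ii}\bar X_{jj})^{1/2}$. Therefore

$$|\operatorname{tr}(N\bar X)|\le o(1)\sum_i\bar X_{ii}/\lambda_i.$$

The terms with $a_i>0$ can be absorbed into $\operatorname{tr}(B\bar X)$, which gives

$$\sum_{a_i>0}\frac{\bar X_{ii}}{\lambda_i}\le C+C\sum_{a_i=0}\frac{\bar X_{ii}}{\lambda_i}\le t^{o(1)}.$$

Thus $\bar X_{ii}\to0$ whenever $a_i>0$. Pass to a subsequence on which $Q$ converges. The limit of $Q^T\bar XQ$ is positive semidefinite and has zero diagonal entries in these positions. So the rank of $\bar X$ is at most the number of indices with $a_i=0$. □

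## 6. Examples of Slow Convergence

In this section we show that iterated logarithms cannot be removed from Theorem 4.5(ii), even for linear costs.

**Theorem 6.1.** *For each $k\ge0$ there is a linear semidefinite program $\mathcal P_k$ of size $n=3k+1$, satisfying Assumption 2.2 and having positive definite feasible points, with the following property. For every positive definite feasible $X_0$, the last diagonal entry of $X(t)$ is $\asymp1/\log_kt$. In particular, for large $t$,*

$$\|X(t)-X^*\|_F\ge c/\log_kt.$$

*Proof.* Let $\mathcal P_0$ be the problem of minimizing a scalar $X\ge0$, with no equality constraints. Its flow is $\dot X=-2X^2$, so $X\asymp1/t$.

Given $\mathcal P_{k-1}$ with cost $\tilde\Phi(\tilde X)=\operatorname{tr}(\tilde A_0\tilde X)$, let $\mathcal P_k$ be the problem of minimizing $y$ over the positive semidefinite matrices

$$X=\operatorname{diag}\left(\begin{pmatrix}x&z\\z&y\end{pmatrix},\ z,\ \tilde X\right),\qquad\tilde X\text{ feasible for }\mathcal P_{k-1},\qquad x+\tilde\Phi(\tilde X)=1.$$

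The block structure and the repetition of $z$ are imposed as linear constraints. By induction, the constraints are independent, the optimal value is zero, the sublevel sets are compact, and a positive definite feasible point exists.

We compute (2.1). Since $X$ is block diagonal, the optimal multipliers for the entries outside the blocks vanish. Let $\tilde{\mathcal A}$ be the matrix (2.1) of $\mathcal P_{k-1}$. Minimizing over the multipliers of that problem leaves

$$\mathcal A=\operatorname{diag}\left(\begin{pmatrix}\mu&-\zeta\\-\zeta&1\end{pmatrix},\ 2\zeta,\ \mu\tilde{\mathcal A}\right).$$

For this matrix,

$$\|\mathcal AX\|_F^2=\alpha\mu^2+\beta\zeta^2-2\kappa\zeta(1+\mu)+y^2+z^2,$$

where

$$\alpha=x^2+z^2+\|\tilde{\mathcal A}\tilde X\|_F^2,\qquad\beta=x^2+y^2+6z^2,\qquad\kappa=z(x+y).$$

For $X>0$ the expression is strictly convex in $(\mu,\zeta)$, so $\alpha\beta>\kappa^2$. Its minimizer is

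$$\mu=\frac{\kappa^2}{\alpha\beta-\kappa^2}>0,\qquad\zeta=\frac{\alpha\kappa}{\alpha\beta-\kappa^2}.$$

By (2.2), $\dot z=-4\zeta z^2$, and $\tilde X$ follows the flow of $\mathcal P_{k-1}$ in the time $\tilde t=\int_0^t\mu$. Hence $\tilde\Phi(\tilde X)$ decreases, and $0<x(0)\le x\le1$.

Theorem 5.1 gives $y\to0$, and so $z\to0$. Also $\|\tilde{\mathcal A}\tilde X\|_F\le\|\tilde A_0\tilde X\|_F$ is bounded. Thus $\alpha\asymp\beta\asymp1$ and $\kappa\asymp z$, so that $\zeta\asymp z$ and $\mu\asymp z^2$. It follows that

$$\frac{d}{dt}z^{-2}=\frac{8\zeta}{z}\asymp1,\qquad\mu\asymp\frac1t,\qquad\tilde t\asymp\log t.$$

By induction, the last diagonal entry is $\asymp1/\log_{k-1}\tilde t\asymp1/\log_kt$. □

**Remark 6.2.** The optimal set of $\mathcal P_1$ is the segment $\{\operatorname{diag}(x,0,0,1-x)\mid0\le x\le1\}$. Every positive definite solution converges to its endpoint $\operatorname{diag}(1,0,0,0)$. The limit therefore need not lie in the relative interior of the optimal set.

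**Remark 6.3.** The usual Łojasiewicz argument would give an estimate $\|\dot X\|_F\le-C\frac{d}{dt}(\Phi-\Phi^*)^\theta$. With Theorem 5.2, this would imply a polynomial rate of convergence. The problem $\mathcal P_1$ shows that no such estimate holds in general.

## 7. Conclusion

For a semidefinite program with compact sublevel sets, the flow of Orsi, Mahony and Moore converges to one optimal solution from every positive definite feasible point. For a non-constant cost, the optimality gap is of exact order $1/t$, although the matrix itself may converge at only an iterated logarithmic rate. Our rates are asymptotic, with constants that depend on the trajectory. The exact number of logarithms needed for linear costs of size $n$ remains open. We have not treated the penalized flow that Orsi et al. use to seek rank one solutions.
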